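# Conditional sampling for max-linear models from rounded observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A max-linear model can be conditioned on exact observations in linear time, because the underlying set covering problem is almost surely trivial. We ask how many digits of the observations this requires. For common-shock models on $n$ sites there is a sharp threshold at relative precision $n^{-1}$. At precision $n^{-\gamma}$, conditional sampling takes polynomial time if $\gamma>1$. If $\gamma<1$, it is intractable for typical data, assuming the hardness of learning parity with noise. The rounded data can then carry strong information about an unobserved site and still look independent of it to every efficient algorithm. This happens with factors that affect at most three sites. When they affect at most two, there is a polynomial-time sampler at every precision. For an arbitrary matrix with $N$ nonzero entries, precision $o(1/N)$ allows sampling in linear time.

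## 1 Introduction

### 1.1 Motivation

The max-linear model
$$X_i=\bigvee_{j=1}^p a_{ij}Z_j,\qquad i=1,\dots,n,\tag{1}$$
with known $A=(a_{ij})\ge0$ and independent Fréchet factors $Z_j$, is the basic finite model of multivariate extremes. Prediction at new sites amounts to sampling $\mathbf Z$ given $\mathbf X$.

Wang and Stoev [19] observed that describing the factors compatible with the data is a set covering problem, which is NP-hard. They then showed that the hard instances have probability zero. Almost surely the sites split into blocks, each explained by a single factor, and this gives an exact sampler whose cost is linear in the size of $A$.

Their argument rests on the fact that distinct factors never tie. Recorded data are rounded, so ties do occur. It is natural to ask *how accurately the data must be recorded for conditional sampling to remain tractable*. Worst-case NP-hardness does not answer this, since the point of [19] is that data drawn from the model avoid the worst case. All our results therefore concern data drawn from the model.

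Let $\varepsilon$ be the relative precision of the data and $N$ the number of nonzero entries of $A$. Call $A$ *flat* if the nonzero entries within each column are equal. These are the common-shock models, in which $(1/X_i)$ has a Marshall–Olkin distribution. We prove the following.

- For every $A$, there is a linear-time sampler with mean total variation error at most $32\varepsilon N$. For flat $A$, polynomial time suffices as soon as $\varepsilon\le n^{-\gamma}$ with $\gamma>1$ (Theorem 1).
- If every column has at most two nonzero entries, polynomial time suffices for every $\varepsilon$ (Theorem 2).
- Both boundaries are sharp under a standard cryptographic assumption. For $\varepsilon\ge n^{-\gamma}$ with $\gamma<1$, there are flat models with at most three nonzero entries per column in which no efficient forecast of a certain new site improves on ignoring the data, although the data are highly informative (Theorem 3).

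The main idea behind Theorem 3 is that rounding makes shocks of similar size anonymous. We design a model in which the shocks falling in one rounding cell reveal only a system of noisy parity equations.

### 1.2 Earlier Work: a Brief Review

Conditioning on exact values was extended to spectrally continuous models by Dombry and Eyi-Minko [5], Dombry, Eyi-Minko and Ribatet [6], and Oesting and Schlather [17]. Conditioning on small neighbourhoods appears in [19, Proposition 1] and in the blurred scenarios of [17]. There it serves to take a limit with the model fixed. To our knowledge, the precision required as the model grows has not been studied.

Worst-case hardness is known for max-plus regression (Hook [8]) and for approximate inference in Bayesian networks (Dagum and Luby [4]). For group testing, a Boolean analogue of (1), Coja-Oghlan et al. [3] and Lovig and Zadik [15] give average-case lower bounds for restricted classes of algorithms. Gupta et al. [7] prove cryptographic hardness of posterior sampling for priors given by neural networks. In our setting the prior is a product measure and each observation is a single maximum.

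Several tools are borrowed. Theorem 1 uses the rejection step of Karp, Luby and Madras [13]. Theorem 2 leads to weighted edge covers, for which Markov chain methods were developed by McQuillan [16] and Huang, Lu and Zhang [9]. We use McQuillan's device of expressing a constraint through random parities, and the canonical paths of Jerrum and Sinclair [12]. In Theorem 3, splitting a linear code into pieces of weight three follows the idea of Applebaum, Ishai and Kushilevitz [1]. Using anonymity to reveal only a sum goes back to Ishai et al. [11].

## 2 Conditional Probability Given Rounded Data

### 2.1 Blocks and Basic Theory

Throughout, $n\ge2$ and $\mathbb P(Z_j\le z)=e^{-1/z}$. Other Fréchet indices reduce to this one by taking powers. Every row and column of $A$ has a nonzero entry. Put
$$R_j=\{i:a_{ij}>0\},\qquad \sigma_i=\sum_j a_{ij},$$
so that $\sigma_i/X_i$ is standard exponential. Column $j$ *wins* row $i$ if $X_i=a_{ij}Z_j$. The winner is almost surely unique.

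Fix $\varepsilon\in(0,1]$. The *level* of $x>0$ is $\lfloor\varepsilon^{-1}\log x\rfloor$, which records about $\log_{10}(1/\varepsilon)$ significant digits. We observe the vector $\mathbf Q$ of levels of the $X_i$. Equivalently, we learn that
$$\ell_i\le X_i<u_i,\qquad \ell_i=e^{\varepsilon Q_i},\quad u_i=e^\varepsilon\ell_i .$$
The *error* of a sampler is the total variation distance between its output law and the true conditional law given $\mathbf Q$, averaged over $\mathbf Q$.

Define
$$\widehat z_j=\min_{i\in R_j}\frac{u_i}{a_{ij}},\qquad S_j=\{i\in R_j:a_{ij}\widehat z_j>\ell_i\}.$$
Column $j$ *covers* row $i$ at $\mathbf z$ if $a_{ij}z_j\ge\ell_i$. When $z_j<\widehat z_j$, it can cover only rows in $S_j$. In particular, every row $i$ lies in $S_j$ for its winner $j$.

The *blocks* $I_1,\dots,I_r$ are the connected components of the hypergraph $\{S_j\}$. Put $J_s=\{j:\emptyset\ne S_j\subset I_s\}$. Let $C_s^{k}$ be the set of $\mathbf z$ at which some $k$ or fewer columns of $J_s$ together cover $I_s$. Finally, let $\mu$ be the product of the laws of $Z_j$ given $Z_j<\widehat z_j$.

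**Proposition 1.** *The conditional law of $\mathbf Z$ given $\mathbf Q$ is $\nu=\mu(\,\cdot\mid\bigcap_sC_s^{p})$. For each $k$, the events $C_1^k,\dots,C_r^k$ depend on disjoint sets of coordinates.*

*Proof.* The upper bounds on $\mathbf X$ say that $Z_j<\widehat z_j$ for all $j$. Given these, the lower bounds say that every row is covered. A row of $I_s$ can be covered only from $J_s$, and the $J_s$ are disjoint. ∎

With exact data, one column per block suffices. This fails after rounding.

**Example 1.** Let $n=p=3$, and let the columns be the indicators of the three pairs of sites. The event $X_1=X_2=X_3$ has probability zero, but $\mathbf Q=(0,0,0)$ has positive probability. In that case the $S_j$ are the three pairs and there is one block, which no single column covers. The law $\nu$ is $\mu$ conditioned on at least two factors reaching $1$.

### 2.2 Conditional Sampling: Computational Thresholds

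We allow a bounded number of columns per block. In Theorems 1 and 2, time is the expected number of operations on real numbers, including $\exp$, $\log$ and uniform random draws.

**Algorithm A($k$).**

1. Compute the $\widehat z_j$, the $S_j$ and the blocks.
2. Independently for each $s$, sample $(Z_j)_{j\in J_s}$ from $\mu(\cdot\mid C_s^k)$. If some $\mu(C_s^k)$ is zero, return an arbitrary vector.
3. Sample the remaining coordinates from $\mu$.

For $k=1$, the event $C_s^1$ is the union of the independent events $\{z_j\ge\max_{i\in I_s}\ell_i/a_{ij}\}$ over those $j$ with $S_j=I_s$. Draw the first index whose event occurs, and then the coordinates given that index. This takes time $O(N)$ in all, and is the rounded counterpart of Algorithm II in [19].

For general $k$, the event $C_s^k$ is a union of at most $N^k$ boxes, each defined by at most $k$ inequalities $a_{ij}z_j\ge\ell_i$. Choose a box with probability proportional to its mass and sample within it. Accept with probability one over the number of boxes containing the sample. This is exact and takes time $N^{O(k)}$.

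Since $d_{\rm TV}(\nu,\nu(\cdot\mid C))=1-\nu(C)$, the error of A($k$) is at most
$$\mathbb P\Big(\mathbf Z\notin\bigcap_sC_s^k\Big).\tag{2}$$

**Theorem 1.**

(i) *For every $A$, the error of* A(1) *is at most $32\varepsilon N$.*

(ii) *For flat $A$, the error of* A($k$) *is at most $n^{-1}+3n(4\varepsilon n\log n)^k$.*

**Theorem 2.** *Suppose that every column of $A$ has at most two nonzero entries. For all $\varepsilon,\delta\in(0,1]$ there is a sampler with error at most $\delta$, whose time is bounded by a polynomial in $N$ and $1/\delta$ not depending on $\varepsilon$.*

The negative result uses the learning parity with noise (LPN) assumption, stated in the Appendix. Here *efficient* means computable by randomized circuits of size polynomial in $n$, which includes all randomized polynomial-time algorithms.

**Theorem 3.** *Assume LPN. Let $0<\gamma<1$ and $n^{-\gamma}\le\varepsilon=\varepsilon_n\le1$. For large $n$ there is a random flat rational matrix $A$, with $n$ rows, at most $n^3$ columns and at most three nonzero entries per column, together with a new site $X_0=\bigvee_jb_jZ_j$, such that the following hold. Let $Q_0$ be the level of $X_0$, and let $Q_0'$ be a copy of $Q_0$ independent of everything else.*

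(i) *There is a set $\mathcal S$ with*
$$\mathbb P\big((A,\mathbf Q,Q_0)\in\mathcal S\big)\ge1-\varepsilon-o(1),\qquad \mathbb P\big((A,\mathbf Q,Q_0')\in\mathcal S\big)\le2\varepsilon+o(1).$$

(ii) *The probabilities with which any efficient test accepts $(A,\mathbf Q,Q_0)$ and $(A,\mathbf Q,Q_0')$ differ by $o(1)$.*

(iii) *Every efficient sampler of $Q_0$ given $(A,\mathbf Q)$, and hence every efficient sampler of $\mathbf Z$, has error at least $1-6\sqrt\varepsilon-o(1)$, averaged over $A$.*

Taking $k>1/(\gamma-1)$ in Theorem 1(ii) gives the first half of the threshold.

**Corollary 1.** *Consider flat models observed at precision $\varepsilon=n^{-\gamma}$. If $\gamma>1$, there is a polynomial-time sampler whose error tends to $0$ uniformly in $A$. If $0<\gamma<1$ and LPN holds, there are models of polynomial size on which the error of every efficient sampler tends to $1$.*

**Remark 1.** Part (ii) concerns all forecasts, whether or not they are obtained by sampling. Under any bounded, efficiently computable score, an efficient forecast of $Q_0$ gains only $o(1)$ over the best forecast that ignores the data. With exact data, the same model is handled in linear time by [19].

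**Remark 2.** Some unproved assumption is to be expected in Theorem 3, since hardness of posterior sampling on typical data yields one-way functions (Impagliazzo and Luby [10]).

**Remark 3.** The model of Theorem 3 has $N\le3n^3$. For general matrices, precision $o(N^{-1})$ is therefore always enough, while $N^{-c}$ with $c<1/3$ is not. We do not determine the exact exponent in that class. Theorem 3 is also asymptotic, and makes no claim about particular spatial models or about measurement noise in place of rounding.

## 3 Example: a Model That Hides Parities

We now construct the model of Theorem 3. Set
$$d=\lfloor n^{(1-\gamma)/27}\rfloor,\qquad m=d^2,\qquad L=\lceil(\log d)^{1/3}\rceil,\qquad K=\lceil1/\varepsilon\rceil .$$
Let $\tau$ be the LPN noise rate, and fix an integer $\lambda$ with $(1-e^{-2\lambda})/2\ge\tau$. Draw $g=(g_0,\dots,g_d)$ with independent uniform entries $g_l\in\mathbb F_2^m$.

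**Groups.** Split the sites into $(d+2)m$ groups whose sizes differ by at most one. The groups are indexed by
$$\Gamma=\{h:1\le h\le m\}\cup\{(l,h):0\le l\le d,\ 1\le h\le m\}.$$
Attach a vector $v_c\in\mathbb F_2^m$ to each $c\in\Gamma$. The vector $v_h$ is the $h$-th unit vector, and $v_{(l,h)}$ is $g_l$ with all coordinates after the $h$-th set to zero. Define $T:\mathbb F_2^\Gamma\to\mathbb F_2^m$ by $T\varphi=\sum_c\varphi_cv_c$.

**Types.** A type consists of a list of at most three groups and a weight.

| Type | List of groups | Weight |
|---|---|---|
| target | $(0,m)$ | $1$ |
| secret $l$, for $1\le l\le d$ | $(l,m)$ | $dK$ |
| noise $h$, for $1\le h\le m$ | $h$ | $2\lambda LK$ |
| link $(l,h)$, for $0\le l\le d$, $1\le h\le m$ | $(l,h)$; also $(l,h-1)$ if $h>1$; also $h$ if $g_l(h)=1$ | $dK$ |
| decoy $c$, for $c\in\Gamma$ | $c,\ c$ | $d^{10}K$ |

A type contributes one column for each way of choosing a site from each entry of its list. That column is supported on the chosen sites. Its nonzero entries equal the weight divided by the number of choices.

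This defines a flat matrix $A$ with $O(n^3/d^6)$ columns, from which $g$ can be read. Let $b_j$ be the nonzero entry of column $j$ if that column has the target type, and let $b_j=0$ otherwise. Then $X_0$ is standard Fréchet.

**Shocks.** Each $Z_j$ is the largest point of a Poisson process with intensity $z^{-2}dz$. So a type of weight $w$ can be viewed as a Poisson process of *shocks* with intensity $wz^{-2}dz$. Each shock places one independent uniform *mark* in each entry of its list. Then $X_i$ is the largest shock with a mark at $i$, and $X_0$ is the largest target shock.

The number of shocks of this type at level $q$ is Poisson with mean $w\pi_q$, where $\pi_q=e^{-q\varepsilon}(1-e^{-\varepsilon})$. On the set of *middle levels* $\mathcal M=\{q:1/L\le e^{q\varepsilon}\le L\}$ we have
$$\frac1{2L}\le K\pi_q\le2L.\tag{3}$$

**Parities.** Fix $q\in\mathcal M$. Let $M\in\mathbb Z^\Gamma$ count the marks of level $q$ in each group, and let $\varphi=M\bmod2$.

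The vectors $v_c$ in the list of a link sum to zero. The indicator vectors of these $(d+1)m$ lists are linearly independent, because they are triangular in the coordinates $(l,h)$. Since $T$ is onto, they form a basis of $\ker T$. Decoys do not affect $\varphi$. Hence
$$T\varphi=t_qg_0+\sum_{l=1}^d\xi_lg_l+\eta.\tag{4}$$
Here $t_q$ is the number of target shocks at level $q$, while $\xi_l$ and $\eta_h$ are the parities of the secret and noise counts.

A Poisson variable with mean $x$ is odd with probability $(1-e^{-2x})/2$. By (3), the $\eta_h$ are independent Bernoulli($\tau_q$) variables, where
$$\tau_q\ge\tau,\qquad 1-2\tau_q\ge e^{-8\lambda L^2}=d^{-o(1)}.\tag{5}$$

Thus (4) is a noisy codeword that encodes whether a target shock is present. We shall see that it can be read from the data and decoded by exhaustive search. We shall also see that the links and decoys conceal everything else about that level.

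## 4 Proofs of Theorems 1, 2 and 3

### 4.1 Proof of Theorem 1

*Part (i).* We may assume $\varepsilon\le1/32$. Suppose that, for every $j$, all rows of $S_j$ have the same winner. Then each block has a single winner, which covers it. By (2), it suffices to show that this fails for a given $j$ with probability at most $32\varepsilon|R_j|$.

Fix $j$ and put $\kappa=e^{2\varepsilon}$. For $i\in R_j$ let $Y_i=X_i/a_{ij}$, and call $i$ *low* if $Y_i\le\kappa\min_{i'\in R_j}Y_{i'}$. Every $i\in S_j$ is low, because for all $i'\in R_j$,
$$Y_i<e^\varepsilon\ell_i/a_{ij}<e^\varepsilon\widehat z_j\le e^\varepsilon u_{i'}/a_{i'j}\le\kappa Y_{i'}.$$
Let $F_l$ be the event that some low row is won by column $l$ and some other low row is not. We bound $\sum_l\mathbb P(F_l)$.

Condition on all factors except $z=Z_l$, and put $X_i'=\bigvee_{l'\ne l}a_{il'}Z_{l'}$. Then
$$Y_i(z)=\max(\beta_i,c_iz),\qquad \beta_i=X_i'/a_{ij},\quad c_i=a_{il}/a_{ij}.$$
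Let $z_i^*$ be the supremum of the values of $z$ at which $i$ is low. It depends only on the other factors.

Suppose that $F_l$ occurs at $z$, with $i$ won by $l$ and $i'$ not won by $l$. Ignoring null events,
$$\beta_i<c_iz,\qquad c_{i'}z<\beta_{i'}\le\kappa c_iz .$$
There are two cases.

- If $\beta_{i'}\le\kappa^2c_{i'}z$, then $z$ lies between $\kappa^{-2}\beta_{i'}/c_{i'}$ and $\beta_{i'}/c_{i'}$.
- Otherwise $\kappa c_{i'}<c_i$. For every $z'>\kappa^2z$ we then have $c_iz'>\kappa\max(\beta_{i'},c_{i'}z')$, so $i$ is not low at $z'$. Hence $z\in[\kappa^{-2}z_i^*,z_i^*]$. Also $z>\beta_i/c_i$.

So $z$ lies in a union of intervals, two for each $i\in R_j$ with $a_{il}>0$. Each has logarithmic length at most $4\varepsilon$ and lies above $\kappa^{-2}\beta_i/c_i=\kappa^{-2}X_i'/a_{il}$. The density of $\log Z_l$ at $\log z$ is $z^{-1}e^{-1/z}\le\min(1,1/z)$. Therefore
$$\mathbb P(F_l)\le8\varepsilon\sum_{i\in R_j:\,a_{il}>0}\mathbb E\min\big(1,\kappa^2a_{il}/X_i'\big).$$

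For each $i$, at most one $l$ has $a_{il}>\sigma_i/2$. For every other $l$ we have $\mathbb E(1/X_i')=1/(\sigma_i-a_{il})\le2/\sigma_i$. Summing over $l$ gives
$$\sum_l\mathbb P(F_l)\le8\varepsilon(1+2\kappa^2)|R_j|\le32\varepsilon|R_j| .$$

*Part (ii).* Let $c_j$ be the nonzero entry of column $j$, and let $W_j=c_jZ_j$. By flatness, $S_j$ consists of the rows of $R_j$ with the least level. So $\mathbf Q$ is constant on each block. If no level contains $W_j$ for more than $k$ winning columns $j$, then $\mathbf Z\in\bigcap_sC_s^k$.

Fix a level $q$, and put $U=e^{(q+1)\varepsilon}$ and $V_q=\{i:X_i<U\}$. Condition on all the variables $W_j\mathbf 1\{W_j\ge U\}$, which determine $V_q$. A winning column of level $q$ must meet $V_q$. The columns meeting $V_q$ are conditionally independent, and column $j$ has level $q$ with probability at most $c_j(e^\varepsilon-1)/U$. These probabilities sum to at most
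$$\Lambda_q=\frac{e^\varepsilon-1}{U}\sum_{i\in V_q}\sigma_i .$$
So more than $k$ of these columns have level $q$ with conditional probability at most $\Lambda_q^{k+1}$.

Except on an event of probability at most $1/n$, we have $\sigma_i/X_i\le2\log n$ for all $i$. In that case $\Lambda_q\le4\varepsilon n\log n$ for all $q$. Thus (2) is at most
$$n^{-1}+(4\varepsilon n\log n)^k\,\mathbb E\sum_q\Lambda_q .$$
The sum telescopes to $\sum_i\sigma_i/\ell_i\le e\sum_i\sigma_i/X_i$, whose mean is less than $3n$. ∎

### 4.2 Proof of Theorem 2

If $32\varepsilon N\le\delta$, use A(1). Assume from now on that $\varepsilon>\delta/(32N)$.

Represent each $Z_j$ as the largest point of a Poisson process with intensity $z^{-2}dz$. Given $\mathbf Q$, the points $(j,z)$ form a Poisson process on $\{z<\widehat z_j\}$, conditioned on covering every row. Each point covers at most two rows. Let $\lambda_i$ be the total intensity of the points that cover row $i$ and satisfy $z<\widehat z_j$. It is computable from the data, and $\lambda_i\le\sigma_i/\ell_i$.

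*Step 1: the $\lambda_i$ are rarely small.* Put $\rho=\delta\varepsilon/(8n)$. The density $f$ of $\log X_i$ is unimodal and bounded by $1$, so $\sum_qf(x+q\varepsilon)\le2/\varepsilon$ for every $x$. It follows that $\mathbb P(X_i\ge e^{-\rho}u_i)\le\delta/(4n)$. Also $\mathbb P(\max_jZ_j>4p/\delta)\le\delta/4$.

Outside these events, $e^\rho Z_j<\widehat z_j$ for all $j$. If $j$ wins $i$, then every point of $[Z_j,e^\rho Z_j)$ in column $j$ covers $i$. So with probability at least $1-\delta/2$,
$$\min_i\lambda_i\ge\lambda_0:=\frac{\rho\delta}{8p}\ge\frac{\delta^3}{2048N^3}.$$
If the data violate this bound, we return an arbitrary vector.

*Step 2: covering as a parity condition.* Give each point an independent fair bit for each row it covers. Its *flip set* is the set of rows with bit $1$. Given the points, the probability that every row is flipped an odd number of times is $2^{-n}$ if all rows are covered, and $0$ otherwise. We may therefore condition on this parity event instead of on covering.

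Let $\mu_F$ be the intensity of points with nonempty flip set $F$. Before conditioning, their numbers are independent, and are odd with odds $w_F=\tanh\mu_F\le1$. Since $\mu_{\{i\}}\ge\lambda_i/4$, we have $w_{\{i\}}\ge\beta:=\tanh(\lambda_0/4)$.

Let $E$ be the set of pairs $F$ with $\mu_F>0$, so $|E|\le N$. Let $\omega\subset E$ be the set of pairs with an odd count. After conditioning, $\omega$ determines the parities for the singletons. Its law $\Pi$ is proportional to
$$W(\omega)=\prod_{F\in\omega}w_F\prod_{i:\ \deg_\omega(i)\text{ even}}w_{\{i\}}.$$

Given the parities, we sample the counts and then the points independently. A count conditioned on its parity has mean at most $1+\mu_F$, and $\sum_F\mu_F\le\sum_i\lambda_i$ has mean less than $3n$. Among the points with empty flip set, only the largest in each column is needed. It remains to sample $\Pi$ within distance $\delta/2$, and we may assume $E\ne\emptyset$.

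*Step 3: mixing.* Run the lazy Metropolis chain that proposes to flip one uniformly chosen element of $E$.

For states $\omega,\omega'$, decompose $\omega\triangle\omega'$ into closed trails and open trails, so that the open trails end at the odd-degree vertices, each such vertex being used once. Use a rule that depends only on $\omega\triangle\omega'$. Flipping the edges trail by trail gives a path from $\omega$ to $\omega'$ of length at most $|E|$.

For $\zeta$ on this path, put $\zeta^*=\zeta\triangle\omega\triangle\omega'$. The products $W(\omega)W(\omega')$ and $W(\zeta)W(\zeta^*)$ have the same edge factors. They also have the same vertex factors, except possibly at the two ends of the flipped part of the current trail. Hence
$$W(\omega)W(\omega')\le\beta^{-4}W(\zeta)W(\zeta^*).$$

Fix a transition, and let $\zeta$ be its endpoint of smaller weight. The stationary flow through the transition is $\Pi(\zeta)/(2|E|)$. For a path using the transition, $\zeta^*$ determines $\omega\triangle\omega'$, hence the order of the flips, hence $(\omega,\omega')$. The pairs whose paths use it therefore have total $\Pi\otimes\Pi$ mass at most $\beta^{-4}\Pi(\zeta)$. So the congestion is at most $2|E|\beta^{-4}$.

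The spectral gap of a reversible chain is at least the reciprocal of congestion times maximal path length (Sinclair [18]). Here it is at least $\beta^4/(2|E|^2)$. Since $\Pi(\emptyset)\ge\beta^n2^{-|E|}$, the chain started at $\emptyset$ comes within $\delta/2$ of $\Pi$ after
$$O\big(N^2\beta^{-4}(N+n\log(1/\beta)+\log(2/\delta))\big)$$
steps. ∎

### 4.3 Proof of Theorem 3

We use the model of Section 3. In the reductions, numerical constants are built into the circuits. Explicit one-dimensional laws are sampled to polynomially many bits, which changes probabilities negligibly.

The key step is that the counts at one level conceal the target shocks. For $q\in\mathcal M$, let $M^{q,t}$ be the vector of mark counts at level $q$ when there are exactly $t$ target shocks at that level.

**Lemma 1.** *Fix a polynomial bound on circuit size. For all large $n$, all $q\in\mathcal M$ and all $t\le L^2$, no circuit within that bound distinguishes $(g,M^{q,t})$ from $(g,M^{q,0})$ with advantage greater than $d^{-1/2}$.*

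*Proof.* Write $M^{q,t}=M'+2D$, where $D_c$ is the number of decoy shocks of type $c$. The $D_c$ are independent of $(g,M')$ and of each other. They are Poisson with mean $\Lambda\ge d^{10}/(2L)$. By (3), $\mathbb E\sum_cM_c'=O(d^4L)$.

Shifting a Poisson($\Lambda$) variable by one changes its law in total variation by its largest atom, which is at most $\Lambda^{-1/2}$. So we may replace $M'+2D$ by $\varphi+2D$, where $\varphi=M'\bmod2$. The cost in total variation is $O(L^{3/2}/d)$.

The link and secret counts have means at least $d/(2L)$. We may replace their parities by fair bits, at a further cost of $O(d^3e^{-d/L})$. The links span $\ker T$, so by (4) the vector $\varphi$ is then uniform on $T^{-1}(y)$, where
$$y=tg_0+\sum_{l=1}^d\xi_lg_l+\eta$$
and $\xi$ is uniform.

This modified law can be generated from an LPN sample $(g_1,\dots,g_d,y_0)$ as follows.

1. Add independent noise to $y_0$ to raise the noise rate from $\tau$ to $\tau_q$. This is possible by (5).
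2. Draw $g_0$ and add $tg_0$, obtaining $y$.
3. Draw $\varphi$ uniformly from $T^{-1}(y)$ by linear algebra, and output $(g,\varphi+2D)$.

If $y_0$ is instead uniform, then $y$ is uniform and independent of $g$, and the output law does not depend on $t$. Since $n$ is polynomial in $d$, the LPN assumption bounds the remaining advantage by $d^{-\omega(1)}$. This bound is uniform, because for each $d$ the worst choice of $(n,q,t)$ can be built into the circuit. ∎

Let $q_-=\min\mathcal M$ and $\mathbf t=(t_q)_{q\ge q_-}$. Call $\mathbf t$ *regular* if it vanishes above $\mathcal M$ and $1\le\sum_{q\ge q_-}t_q\le L^2$. This sum is Poisson with mean between $L/e$ and $L$. The expected number of target shocks above $\mathcal M$ is at most $1/L$. So $\mathbf t$ is regular with probability $1-o(1)$. In that case $Q_0$ belongs to $\mathcal M$ and is determined by $\mathbf t$.

*Part (ii).* Let $\mathbf Q^\flat$ be the data obtained after deleting all target shocks of level at least $q_-$. The pair $(A,\mathbf Q^\flat)$ is independent of $\mathbf t$.

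Condition on a regular $\mathbf t$. Given $g$, different levels are independent. Given the counts at a level, its marks are independent and uniform within their groups. So a polynomial-size circuit can generate $(A,\mathbf Q)$ from $g$ and the count vector at any one middle level. It places those marks and simulates the other middle levels. Outside $\mathcal M$, it samples only the largest shock of each column.

Now set the at most $L^2$ nonzero entries of $\mathbf t$ to zero, one at a time. By Lemma 1, an efficient test distinguishes $(A,\mathbf Q)$ from $(A,\mathbf Q^\flat)$ with advantage at most $L^2d^{-1/2}=o(1)$. This holds even if the test is also given $\mathbf t$ or an independent variable. Writing $\approx$ for advantage $o(1)$, we obtain
$$(A,\mathbf Q,Q_0)\approx(A,\mathbf Q^\flat,Q_0)\approx(A,\mathbf Q^\flat,Q_0')\approx(A,\mathbf Q,Q_0').$$
The middle step holds in total variation. Indeed, with probability $1-o(1)$ the level $Q_0$ equals a function of $\mathbf t$, and $\mathbf t$ is independent of $(A,\mathbf Q^\flat)$.

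*Part (i).* Let $c(i)$ be the group of site $i$, and put
$$y_q=\sum_{i:\,Q_i=q}v_{c(i)}.$$
Define $\mathcal S$ to be the set of $(A,\mathbf Q,q)$ such that $q\in\mathcal M$ and $y_q+g_0$ is within Hamming distance $m/2-d^{8/5}$ of the span of $g_1,\dots,g_d$.

Fix $q\in\mathcal M$ and condition on a regular $\mathbf t$. A *collision* is a pair of marks at the same site, one of level $q$ and the other of level at least $q$. The expected number of marks of level $q$ is $O(d^{13}L)$. Each group receives on average $O(d^{10}KL)$ marks of level at least $q$, and contains of order $n/d^3$ sites. The expected number of collisions is therefore
$$O(d^{26}L^2K/n)=O(L^2/d)=o(1).$$
This includes the two marks of a single decoy, whose contribution is smaller. If there is no collision, the sites with $Q_i=q$ are exactly the marks of level $q$, and $y_q$ equals the right side of (4).

Suppose that $t_q$ is odd. Without collisions, $y_q+g_0$ differs from an element of the span by $\eta$. By (5), the weight of $\eta$ has mean at most $m/2-d^{2-o(1)}$, and its standard deviation is at most $d$. So $(A,\mathbf Q,q)\in\mathcal S$ with probability $1-o(1)$.

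Suppose that $t_q$ is even. Without collisions, $y_q+g_0$ differs from an element of the span by $g_0+\eta$. This vector is uniform and independent of $g_1,\dots,g_d$. By Hoeffding's inequality and a union bound over the span, it lies within the stated distance with probability at most $2^d\exp(-2d^{6/5})=o(1)$.

These estimates are uniform in $q$ and $\mathbf t$, so they apply to both $q=Q_0$ and $q=Q_0'$. The ratio of the second largest target shock to the largest is uniform on $(0,1)$. Hence
$$\mathbb P(t_{Q_0}\ne1)\le1-e^{-\varepsilon}\le\varepsilon .$$
On the other hand, if $X_0'$ is a standard Fréchet variable of level $Q_0'$, then
$$\mathbb P(t_{Q_0'}\ge1)\le\mathbb E\,\pi_{Q_0'}\le(e^\varepsilon-1)\,\mathbb E(1/X_0')\le2\varepsilon .$$
This proves (i).

*Part (iii).* Let $\widehat Q_0$ be the output of an efficient sampler, and let $\alpha(q)=\mathbb P(\widehat Q_0=q\mid A,\mathbf Q)$. Put $P_q=\mathbb P(Q_0=q)$. For $q\in\mathcal M$ and large $n$, we have $P_q\ge\pi_qe^{-L}\ge1/n$. Set
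$$\rho=\max\big\{2\varepsilon,\ \mathbb P((A,\mathbf Q,Q_0')\in\mathcal S)\big\}=2\varepsilon+o(1),\qquad\theta=\rho^{-1/2}.$$

Consider the following test on $(A,\mathbf Q,q)$. It runs the sampler $n^2$ times, and accepts if $q\in\mathcal M$ and the frequency of the output $q$ exceeds $\theta P_q$. By Markov's inequality, it accepts $(A,\mathbf Q,Q_0')$ with probability at most
$$\sum_qP_q\,\frac{\mathbb E\,\alpha(q)}{\theta P_q}\le\frac1\theta .$$
By (ii), it accepts $(A,\mathbf Q,Q_0)$ with probability at most $1/\theta+o(1)$.

If $q\in\mathcal M$ and $\alpha(q)>2\theta P_q$, Chebyshev's inequality shows that the test accepts with probability at least $1-4/n$. Let $\mathcal S'$ be the part of $\mathcal S$ on which $\alpha(q)\le2\theta P_q$. Then (i) gives
$$\mathbb P\big((A,\mathbf Q,Q_0)\in\mathcal S'\big)\ge1-\varepsilon-1/\theta-o(1),$$
whereas the definition of $\mathcal S'$ gives
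$$\mathbb P\big((A,\mathbf Q,\widehat Q_0)\in\mathcal S'\big)\le2\theta\,\mathbb P\big((A,\mathbf Q,Q_0')\in\mathcal S\big)\le2\theta\rho .$$

The sampler's error is the total variation distance between these two joint laws. It is therefore at least
$$1-\varepsilon-3\sqrt\rho-o(1)\ge1-6\sqrt\varepsilon-o(1).\qquad∎$$

## Appendix: Learning Parity with Noise

Let $m=d^2$. Let $g_1,\dots,g_d\in\mathbb F_2^m$ and $\xi\in\mathbb F_2^d$ be independent and uniform. Let $\eta\in\mathbb F_2^m$ be independent of them, with independent Bernoulli($\tau$) coordinates.

The *LPN assumption* states that, for some constant $\tau\in(0,1/2)$, every family of circuits of size polynomial in $d$ distinguishes
$$\Big(g_1,\dots,g_d,\ \sum_{l=1}^d\xi_lg_l+\eta\Big)$$
from a uniform element of $(\mathbb F_2^m)^{d+1}$ with advantage only $d^{-\omega(1)}$. This follows from the hardness of recovering $\xi$ from polynomially many noisy equations; see Blum et al. [2] and Katz, Shin and Smith [14]. It is used only in Lemma 1.

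## References

[1] B. Applebaum, Y. Ishai and E. Kushilevitz. Cryptography with constant input locality. *J. Cryptology* 22, 2009.

[2] A. Blum, M. Furst, M. Kearns and R. Lipton. Cryptographic primitives based on hard learning problems. *CRYPTO*, 1993.

[3] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, A. S. Wein and I. Zadik. Statistical and computational phase transitions in group testing. arXiv:2206.07640, 2022.

[4] P. Dagum and M. Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence* 60, 1993.

[5] C. Dombry and F. Eyi-Minko. Regular conditional distributions of continuous max-infinitely divisible random fields. *Electron. J. Probab.* 18, 2013.

[6] C. Dombry, F. Eyi-Minko and M. Ribatet. Conditional simulation of max-stable processes. *Biometrika* 100, 2013.

[7] S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.

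[8] J. Hook. Max-plus linear inverse problems: 2-norm regression and system identification of max-plus linear dynamical systems with Gaussian noise. arXiv:1902.08194, 2019.

[9] L. Huang, P. Lu and C. Zhang. Canonical paths for MCMC: from art to science. *SODA*, 2016.

[10] R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. *FOCS*, 1989.

[11] Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Cryptography from anonymity. *FOCS*, 2006.

[12] M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.* 22, 1993.

[13] R. M. Karp, M. Luby and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10, 1989.

[14] J. Katz, J. S. Shin and A. Smith. Parallel and concurrent security of the HB and HB+ protocols. *J. Cryptology* 23, 2010.

[15] M. Lovig and I. Zadik. On the MCMC performance in Bernoulli group testing and the random max set-cover problem. arXiv:2410.09231, 2024.

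[16] C. McQuillan. Approximating Holant problems by winding. arXiv:1301.2880, 2013.

[17] M. Oesting and M. Schlather. Conditional sampling for max-stable processes with a mixed moving maxima representation. *Extremes* 17, 2014.

[18] A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combin. Probab. Comput.* 1, 1992.

[19] Y. Wang and S. A. Stoev. Conditional sampling for spectrally discrete max-stable random fields. *Adv. in Appl. Probab.* 43, 2011. arXiv:1005.0312.
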